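# Barely robust agents learn almost complete causal world models

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that are nearly optimal under every distributional shift are known to encode a causal model of their environment. Real agents fail on many shifts, and one would expect their causal knowledge to shrink with their performance. We show that for a broad class of tasks it hardly shrinks at all. Any policy with advantage $\varepsilon$ over guessing, on average over random local interventions, determines a list of fewer than $2/\varepsilon^2$ causal models. Suppose the causal graph has bounded degree and the task is sensitive to the whole environment, as it is for almost all utility tables. Then one listed model has squared error $O(\log(2/\varepsilon))$ *summed over all $n$ mechanisms*, independently of $n$. Thus 51% accuracy on a binary decision requires an accurate model of all but a constant number of mechanisms. Above 75% accuracy, one model suffices. The utility need not be known. The threshold is exact, the list size and error are optimal up to constants, and a polynomially long list can be extracted in polynomial time.

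## 1 Introduction

How far can an agent generalise without causal knowledge? Richens and Everitt (2024) settled the case of nearly perfect agents. If a policy has small regret under every mixture of local interventions, then the policy and the utility together determine an approximate causal model of the environment.

The case for non-causal heuristics, however, is that they work often enough. A worst-case regret bound says nothing about an agent that is right on 60% of shifts and arbitrarily wrong on the rest. Such an agent might plausibly get by on correlations and a small fragment of the causal structure. The main result of this paper excludes that possibility.

> *For almost all tasks in a large, sparse environment, an agent that beats guessing under random distributional shifts must encode almost the entire causal model, up to a short list of alternatives.*

The agent's mistakes may be placed adversarially. The number of inaccurate mechanisms does not grow with the environment, so their fraction tends to zero even when the agent's accuracy stays fixed. We assume neither faithfulness nor positivity, and the causal graph may have any depth.

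The reason is that optimal policies form an error-correcting code for causal models. Each mechanism on which two environments disagree reduces the correlation between their optimal policies, and these reductions multiply. Changing the utility cannot compensate. A single policy can therefore correlate with the optimal policies of only a few substantially different environments.

**Outline of paper.** Section 2 gives the setting. Section 3 states and interprets the results. Sections 4 and 5 discuss consequences, limitations and earlier work. Appendix B explains the main idea in a simple case, and Appendices C–G contain the proofs.

## 2 Preliminaries

### 2.1 Causal models

The environment has variables $X_1,\dots,X_n$ with values in $[k]=\{1,\dots,k\}$, where $k\ge2$. Distributions on $[k]$ are row vectors, and $|\cdot|$ denotes their Euclidean norm.

**Definition 1 (Causal Bayesian network).** A CBN $M$ consists of a directed acyclic graph and a *mechanism* $p_i$ for each variable. Here $p_i(x)$ is a distribution on $[k]$ that depends on $x\in[k]^n$ only through the parents $\mathrm{Pa}_i$ (Pearl, 2009). The CBN has *degree at most $d$*, where $d\ge1$, if every variable has at most $d$ parents and at most $d$ children.

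We compare CBNs, possibly with different graphs, by
$$e_i(M,M')=\max_x|p_i(x)-p'_i(x)|,\qquad \operatorname{err}(M,M')=\sum_{i=1}^n e_i(M,M')^2 .$$
The square root of $\operatorname{err}$ satisfies the triangle inequality. At most $\operatorname{err}/\gamma^2$ mechanisms have $e_i>\gamma$.

### 2.2 Decision tasks

The agent chooses among $m\ge2$ decisions.

**Definition 2 (Task).** A *task* $T$ is a measurable map assigning a correct decision to each distribution on $[k]^n$. A *problem* is a pair $(M,T)$.

*Example:* A utility $U(a,x)$ defines the task $T_U(P)=\arg\max_a\mathbb E_P[U(a,X)]$, with ties broken in a fixed order. If the agent observes some variables, we regard its decision rule as the decision. This covers the unmediated tasks of Richens and Everitt (2024).

*Example:* Optimising a quantile or a risk measure is also a task.

### 2.3 Distributional shifts

A local intervention applies a map to the value of one variable. A mixture of such maps is a $k\times k$ stochastic matrix $K$, and it replaces $p_i(x)$ by $p_i(x)K$.

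**Definition 3 (Random domain).** Fix $\rho\in(0,1/2]$. In a random domain $\sigma$, each variable is independently

- *unchanged*, with probability $1-2\rho$;
- *clamped* to a uniformly random value, with probability $\rho$;
- *noisy*, with probability $\rho$, meaning that a uniformly random stochastic matrix $K_i$ is applied to it.

The *pattern* $\omega$ records these types and the clamped values. We write $P_\sigma$ for the shifted joint distribution.

As in Richens and Everitt (2024), the agent is told $\sigma$. Its policy is a measurable map $\pi(\cdot\mid\sigma)$.

**Definition 4 (Advantage).** The *accuracy* of $\pi$ on $(M,T)$ is the probability that it chooses $T(P_\sigma)$ in a random domain. Its *advantage* is
$$\frac{\text{accuracy}-1/m}{1-1/m}.$$

Guessing has advantage 0, and an optimal policy has advantage 1. For two decisions without ties, one minus the accuracy is the average regret, measured in each domain as a fraction of the gap between the two expected utilities.

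We also need to measure how much a task depends on part of the shift.

**Definition 5 (Stability).** A *mask* is a random set $R$ of noisy variables, independent of the matrices $K_i$ given $\omega$. Obtain $\sigma'$ from $\sigma$ by redrawing $K_i$ for each $i\in R$, and set
$$\operatorname{stab}(R)=\frac{\Pr[T(P_\sigma)=T(P_{\sigma'})]-1/m}{1-1/m}.$$

This is the advantage of an agent that knows $M$ and $T$, cannot see the interventions on $R$, and fills them in at random.

## 3 Causal models are necessary for beating chance

Our first result holds for every graph and every task. Call $X_i$ *exposed* in $M$ if it is noisy and all its parents are clamped. The clamped values then select one row $p_i(\omega)$ of its mechanism.

The *error mask* $R_{M,M'}$ contains each variable that is exposed in both models, independently, with probability
$$c_k\,|p_i(\omega)-p_i'(\omega)|^2 .$$
The constant $c_k\in(0,1/2]$ comes from Lemma 1 and depends only on $k$.

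**Theorem 1.** *Let $\mathcal C$ be any class of problems and let $\varepsilon\in(0,1]$. Every policy $\pi$ determines a list of fewer than $2/\varepsilon^2$ CBNs from $\mathcal C$ with the following property. Whenever $\pi$ has advantage at least $\varepsilon$ on $(M,T)\in\mathcal C$, some listed $M'$ satisfies*
$$\operatorname{stab}_{M,T}(R_{M,M'})\ge\varepsilon^4/4 .$$
*If $\varepsilon>1/2$, a single $M'$ suffices, with lower bound $(2\varepsilon-1)^2$.* Proof in Appendix C.

So the model can be wrong only where the task tolerates ignorance. An agent that is denied the interventions on the error mask must still be able to beat chance.

### 3.1 Tasks that depend on the whole environment

Nothing forces an agent to model variables that are irrelevant to its task. We now describe tasks for which no large part of the environment is irrelevant.

A *probe* $(i,S,z)$ consists of a variable $i$, a set $S$ of at most $2d$ other variables, and values $z$ for $S$. It is *active* if $X_i$ is noisy and $S$ is clamped to $z$. A family $J$ of probes is *disjoint* if the supports $\{i\}\cup S$ are pairwise disjoint. The mask $R_J$ contains $i$ for each active probe $(i,S,z)\in J$.

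**Definition 6 (Sensitivity).** For $\tau\in(0,1]$ and $\zeta\ge0$, a problem is *$(\tau,\zeta)$-sensitive* if every disjoint family $J$ satisfies
$$\operatorname{stab}(R_J)\le e^{-\tau|J|}+\zeta .$$
Let $\mathcal C(d,\tau,\zeta)$ be the class of such problems whose CBN has degree at most $d$.

This condition concerns the true problem alone. It refers to no agent and no competing model.

**Theorem 2.** *Let $C=2(2d+1)^2/c_k$ and $\zeta\le\varepsilon^4/8$. Every policy $\pi$ determines a list of fewer than $2/\varepsilon^2$ CBNs with the following property. Whenever $\pi$ has advantage at least $\varepsilon$ on $(M,T)\in\mathcal C(d,\tau,\zeta)$, some listed $M'$ satisfies*
$$\operatorname{err}(M,M')\le\frac C\tau\log\frac 8{\varepsilon^4}. \tag{1}$$
*If $\varepsilon>1/2$ and $\zeta<(2\varepsilon-1)^2$, the policy determines a single $M'$ with*
$$\operatorname{err}(M,M')\le\frac C\tau\log\frac1{(2\varepsilon-1)^2-\zeta}. \tag{2}$$
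Proof in Appendix D.

Neither bound involves $n$, and the list does not depend on $T$. For $\varepsilon=1-\delta$ with $\delta$ and $\zeta$ small, (2) bounds the total squared error by $O(\delta+\zeta)$.

*Example:* Consider the task of naming the likeliest value of every variable. Redraw the masked matrices in topological order. By symmetry of the columns, each redraw makes the likeliest value of its variable uniform on $[k]$. Hence $\operatorname{stab}(R)\le\mathbb E\,k^{-|R|}$. Disjoint probes are active independently, so this task is sensitive in every CBN, with $\tau=\rho(\rho/k)^{2d}/2$ and $\zeta=0$.

Sensitivity is also typical when the decision is a single bit. For $0<r\le n$, a *random utility of order $r$* consists of independent centred Gaussian functions $U(a,\cdot)$ with
$$\mathbb E[U(a,x)U(a,y)]=(1-r/n)^{\#\{i:\,x_i\ne y_i\}} .$$
It is a weighted sum of independent random tables, in which a typical table involves about $r$ variables. When $r=n$, the entries of $U$ are independent standard normals. Rescaling $U$ does not change the task, so this case amounts to a uniformly random utility table on the unit sphere. "Almost all tasks" refers to this measure, as $n\to\infty$.

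**Theorem 3.** *Fix $k,m,d,\rho$. Let $M$ be any CBN of degree at most $d$, and let $U$ be a random utility of order $r$.*

*(a) If $r=n$, then $(M,T_U)$ is $(\tau,e^{-\tau\sqrt n})$-sensitive with probability $1-e^{-\Omega(n)}$, where $\tau>0$ is independent of $n$ and $M$.*

*(b) For each $\zeta\in(0,1)$ there is $\kappa>0$, independent of $n$, $r$ and $M$, such that $(M,T_U)$ is $(\kappa r/n,\zeta)$-sensitive with probability at least $1-\zeta$.*

Proof in Appendix E.

Part (a) and Theorem 2 give the claim in the introduction. For $r=n$, however, expected utilities are typically exponentially smaller than the entries of $U$. Part (b) shows that the phenomenon does not depend on such small stakes. For $r\le n/2$, each entry of $U$ has variance 1, and each expected utility has variance at least $(1-r/n)^n\ge4^{-r}$, regardless of $n$. For fixed $\varepsilon$ and $\zeta\le\varepsilon^4/8$, the mean squared error per mechanism is then $O(1/r)$.

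### 3.2 Extraction and optimality

Theorem 2 concerns the information contained in a policy. With a longer list, that information can also be extracted in polynomial time. A query supplies a domain and receives one decision sampled from the policy. We count real arithmetic, and uniform sampling from polytopes of constant dimension, at unit cost.

**Theorem 4.** *Fix $k,m,d,\rho,\tau,\varepsilon$ and $\gamma>0$, and let $\zeta\le\varepsilon^2/32$. There is an algorithm that queries $\pi$, runs in time polynomial in $n$, and outputs a list of CBNs such that the following holds with probability at least $1-1/n$. Whenever $\pi$ has advantage at least $\varepsilon$ on a problem $(M,T_U)\in\mathcal C(d,\tau,\zeta)$, some listed $M'$ has no edges outside the graph of $M$, and $e_i(M,M')\le\gamma$ for all but*
$$(d+1)(2d+1)\left\lceil\tau^{-1}\log(32/\varepsilon^2)\right\rceil$$
*variables. The algorithm uses neither $U$ nor data from the environment.* Proof in Appendix F.

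Finally, Theorem 2 cannot be substantially improved.

**Theorem 5.** *Let $k=m=2$, $\tau=\rho(\rho/2)^{2d}$ and $\zeta=0$. The following hold for expected-utility problems in $\mathcal C(d,\tau,\zeta)$, with $\varepsilon$ fixed and $n\to\infty$.*

*(a) Guaranteeing error $o(n)$ requires lists of size at least $\lfloor1/(4\varepsilon^2)\rfloor$.*

*(b) At $\varepsilon=1/2$, a single model cannot guarantee error $o(n)$.*

*(c) For $\varepsilon\le\rho$, lists of size at most $2/\varepsilon^2$ have worst-case error $\Omega_\rho(\log(1/\varepsilon))$.*

Proof in Appendix G.

### 3.3 Interpretation

**Agents.** A policy that satisfies Theorem 2, together with $\lceil\log_2(2/\varepsilon^2)\rceil$ further bits, specifies an almost complete causal model. At 51% accuracy on a binary decision, this is 13 bits for any $n$. By comparison, specifying a sparse causal graph takes order $n\log n$ bits.

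**Transfer learning.** Suppose the training data leave much of the causal structure undetermined. Earlier results show that some regret is then unavoidable. Theorem 2 shows that transfer fails almost entirely.

**Corollary 1.** *Let $\zeta\le\varepsilon^4/8$. Suppose $N$ CBNs of degree at most $d$ generate identically distributed training data, and their pairwise errors exceed four times the bound (1). Fix a task and draw the true CBN uniformly from these $N$. For any learner, the probability that the problem is $(\tau,\zeta)$-sensitive and the learned policy has advantage at least $\varepsilon$ is less than $2/(\varepsilon^2N)$.*

Indeed, the policy is independent of the true CBN. By the triangle inequality, each entry of its list satisfies (1) for at most one of the $N$ candidates.

*Example:* Take $n/2$ independent pairs of fair bits. In each pair one bit causes the other, and they agree with probability $3/4$. All orientations have the same observational distribution. A greedy packing gives $2^{\Omega(n)}$ orientations with pairwise error $\Omega(n)$. Draw the environment from these, and give the learner unlimited observational data and a known random utility table with two decisions. Apply Theorem 3(a) and Corollary 1 with $\varepsilon=e^{-\tau\sqrt n/5}$. Whatever its inductive biases, the learner's expected accuracy is at most $1/2+e^{-\Omega(\sqrt n)}$.

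**Causal inference.** Define the strength of an edge as the largest change in the child's mechanism caused by changing that parent alone. If an edge of strength greater than $2\gamma$ in one model is absent or reversed in the other, its child has $e_i>\gamma$. There are at most $2d\operatorname{err}/\gamma^2$ such edges. The recovered model therefore identifies and orients all but a constant number of the strong edges.

## 4 Discussion

**Emergent capabilities.** On sensitive tasks, partial causal knowledge does not give proportionate performance. If the training data leave a fixed fraction of the pairs in the last example unoriented, the same argument keeps accuracy at chance. A learner can thus acquire most of the causal model before its accuracy begins to rise.

**Evaluation.** Sampling cannot certify a worst-case regret bound. In contrast, $O(1/\varepsilon^2)$ random domains with known correct decisions estimate an advantage to within $\varepsilon$. The assumption we place on the agent can be checked with an ordinary benchmark.

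**Limitations.** The variables are given, shifts are announced, and decisions do not affect the environment. The results concern what a policy determines, and say nothing about its internal representation. Our constants deteriorate exponentially with $d$, and the exponent in Theorem 4 is large, so the results are asymptotic in nature.

Noisy interventions are needed. With clamping alone, the optimal policy of Appendix G reveals only the sign of each variable's bias. Theorem 2 also needs a restriction on variables with many children. An agent can gain advantage $\rho/k$ by acting optimally only when one such variable is clamped to a given value, while ignoring all other rows of its children's mechanisms.

## 5 Related work

The closest result is that of Richens and Everitt (2024), from whom we take the framework and the idea of isolating a mechanism by clamping its parents. They assume a known utility and small worst-case regret. In return, they recover all ancestors of the utility for generic parameters, without our degree and sensitivity conditions. Their two-variable experiments suggest that weak agents also reveal causal structure. Ceriscioli and Mohan (2025) extend recovery from optimal policies to mediated tasks. Levine (2026) includes recovery from behaviour in a list of open problems.

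A second line of work varies the goal. Richens et al. (2025) recover transition probabilities from agents that may be far from optimal, provided a regret bound holds for every goal up to a given depth. Cifuentes (2026) treats stochastic agents and partial observability. Nayebi (2026) allows average regret on specified families of bets, with error bounds that retain a term depending on that regret. Yamin et al. (2026) study the memory needed when the domain is not announced. Our setting has one unknown task, and the mean error vanishes at any fixed accuracy above chance. To our knowledge, no earlier necessity theorem has this property.

The proofs draw on several established ideas. Recovering a short list from a slight advantage follows Goldreich and Levin (1989), and our counting step is the usual Johnson bound argument. Lemma 2 refines, for our setting, the tensorisation of maximal correlation (Witsenhausen, 1975). Definition 6 is a variant of noise sensitivity (Benjamini et al., 1999). Guessing a few projections before testing locally is adapted from stabilizer bootstrapping (Chen et al., 2025). Angluin et al. (2009) studied learning from local interventions and one observed output, under the name of function injection queries.

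## 6 Conclusion

Causal models were known to be necessary for nearly perfect robustness. We have shown that, for sensitive tasks in large sparse environments, they are necessary for any fixed advantage over guessing. A weaker agent leaves a longer list of candidate models, but one of the candidates is still accurate almost everywhere.

## A Preliminaries

### A.1 Setup

Draw independent uniform matrices $K_i$ for all variables, independently of $\omega$, and ignore those of variables that are not noisy. We work with square-integrable $\mathbb R^m$-valued functions of $(\omega,K_1,\dots,K_n)$, with inner product $\langle f,g\rangle=\mathbb E[f\cdot g]$ and norm $\|\cdot\|$. Represent a policy and a problem by
$$f(\sigma)_a=\frac{\pi(a\mid\sigma)-1/m}{\sqrt{1-1/m}},\qquad F(\sigma)_a=\frac{\mathbf 1\{T(P_\sigma)=a\}-1/m}{\sqrt{1-1/m}} .$$
Then $\|f\|\le1$, $\|F\|=1$, and the advantage is $\langle f,F\rangle$.

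Let $E_i$ denote averaging over $K_i$, and let $E_R=\prod_{i\in R}E_i$. A subscript $\omega$ denotes conditioning on the pattern. The two domains in Definition 5 are independent given $\omega$, $R$ and the unmasked matrices, so
$$\operatorname{stab}(R)=\mathbb E_{\omega,R}\|E_RF\|_\omega^2 . \tag{3}$$
In particular, enlarging a mask cannot increase stability.

For a disjoint family $J$, let $B_J$ act as $E_{R_J}$ on each pattern, so that $\operatorname{stab}(R_J)=\|B_JF\|^2$. For $A\subseteq[n]$, put
$$Q_{\omega,A}=\mathbf 1_\omega\prod_{i\in A}(I-E_i)\prod_{i\notin A}E_i .$$
These are mutually orthogonal projections that sum to $I$. The operator $B_J$ is the sum of those with $A\cap R_J(\omega)=\emptyset$. Writing $B_j=B_{\{j\}}$, it follows that
$$\|g-B_Jg\|^2\le\sum_{j\in J}\|g-B_jg\|^2 . \tag{4}$$

If $X_i$ is exposed, then $P_\sigma(x)=0$ unless the parents of $X_i$ take their clamped values. Hence

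$$P_\sigma\text{ and }F\text{ depend on }K_i\text{ only through }p_i(\omega)K_i . \tag{5}$$

### A.2 Results used

**Coordinate hit-and-run** (Narayanan et al., 2023, Theorem 1.1). Let a convex body in $\mathbb R^N$ contain $[-r_0,r_0]^N$ and be contained in $[-r_1,r_1]^N$. The lazy coordinate hit-and-run walk stays put with probability $1/2$. Otherwise it picks a uniformly random coordinate and resamples it uniformly within the body. Suppose the initial density is at most $w$ times the uniform density. Then the walk is within total variation distance $\delta$ of uniform after $O(N^9(r_1/r_0)^2\log(w/\delta))$ steps.

**Gaussian analysis** (O'Donnell, 2014, Chapters 9 and 11). Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $cI$. If the degree-$s$ Hermite component of $\Phi$ has squared norm $w_s$, then $\mathbb E[\Phi(G)\cdot\Phi(G')]=\sum_sw_sc^s$ (Mehler's formula). A polynomial $h$ of degree at most $\ell$ in Gaussian variables satisfies $\mathbb Eh^4\le9^\ell(\mathbb Eh^2)^2$ (hypercontractivity).

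## B Simplified proof

This appendix gives intuition only. Let $X$ be a binary variable with $\Pr[X=1]=p$. A noisy intervention sets $X$ to 1 with probability $\alpha$ if it was 0, and with probability $\beta$ if it was 1. For any task, the correct decision depends on $(\alpha,\beta)$ only through $(1-p)\alpha+p\beta$. It is therefore constant along parallel lines in the unit square, whose direction is determined by $p$.

A different value $p'$ gives a different direction. A function that is constant in both directions is constant. Quantitatively, the non-constant parts of two such functions have correlation at most $1-\Omega((p-p')^2)$.

Interventions on different variables are independent, so these losses multiply. If the task is sensitive to the variables on which two models disagree, their optimal policies are nearly orthogonal. Finally, a unit vector can have inner product $\varepsilon$ with only $O(1/\varepsilon^2)$ nearly orthogonal unit vectors.

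## C Proof of Theorem 1

Let $K$ be a uniform stochastic matrix. Write $\Pi_p$ for conditional expectation given $pK$, and $E$ for expectation.

**Lemma 1.** *There is $c_k\in(0,1/2]$ such that, for all distributions $p,p'$ on $[k]$ and $s=c_k|p-p'|^2$,*
$$0\preceq\Pi_p\Pi_{p'}\Pi_p\preceq(1-s)I+sE . \tag{6}$$
*Moreover, every square-integrable $\varphi$ satisfies*
$$\tfrac s2\,\|\varphi-E\varphi\|\le\|\varphi-\Pi_p\varphi\|+\|\varphi-\Pi_{p'}\varphi\| . \tag{7}$$

*Proof.* Assume $h=|p-p'|>0$. Let $A$ be the $k\times k$ matrix whose rows are $p$, $p'$ and an orthonormal basis of their orthogonal complement. Its largest singular value is at most $\sqrt2$.

To bound the smallest, let $v=ap+bp'$ with $a^2+b^2=1$. Summing coordinates gives $|a+b|\le\sqrt k|v|$. Since $v=(a+b)p'+a(p-p')$, we get $|a|h\le(1+\sqrt k)|v|$, and likewise for $b$. So the smallest singular value is at least $h/(\sqrt2(1+\sqrt k))$.

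Let $Y$ consist of the first $k-1$ columns of $AK$. It is uniform on a convex body of dimension $N=k(k-1)$. After translation, this body has $r_1/r_0=O_k(1/h)$. The first row of $Y$ is equivalent to $pK$, and the second to $p'K$.

The lazy walk on this body has the positive semidefinite transition operator
$$W=\frac12I+\frac1{2N}\sum_{l=1}^N\mathbb E[\,\cdot\mid Y_{-l}],$$
where $Y_{-l}$ omits coordinate $l$. Let $\varphi\neq0$ have mean zero and $|\varphi|\le1$. Apply the mixing bound to the initial density $1+\varphi$. It gives $\|W^t\varphi\|_{L^1}=O(e^{-t/t_0})$, for some $1\le t_0=O_k(h^{-2})$. Jensen's inequality for the spectral measure of $W$ gives
$$\left(\frac{\langle\varphi,W\varphi\rangle}{\|\varphi\|^2}\right)^t\le\frac{\langle\varphi,W^t\varphi\rangle}{\|\varphi\|^2}\le\frac{O(e^{-t/t_0})}{\|\varphi\|^2}.$$
Taking $t$-th roots and letting $t\to\infty$ yields $\langle\varphi,W\varphi\rangle\le e^{-1/t_0}\|\varphi\|^2$. By scaling and density, this holds for all mean-zero $\varphi\in L^2$. Therefore
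$$\frac1N\sum_l\mathbb E\operatorname{Var}(\varphi\mid Y_{-l})=2\langle\varphi,(I-W)\varphi\rangle\ge\frac{\|\varphi\|^2}{t_0}.$$

Now suppose the mean-zero function $\varphi$ depends only on $pK$. Only coordinates in the first row contribute to the sum. For these coordinates $Y_{-l}$ determines $p'K$, so each term is at most
$$\mathbb E\operatorname{Var}(\varphi\mid p'K)=\|\varphi\|^2-\|\Pi_{p'}\varphi\|^2 .$$
Thus $\|\Pi_{p'}\varphi\|^2\le(1-s)\|\varphi\|^2$ for a suitable $c_k$. Splitting a general function into its mean and its mean-zero part proves (6).

For (7) we may assume $E\varphi=0$. Then (6) gives $\|\Pi_{p'}\Pi_p\varphi\|\le(1-s/2)\|\varphi\|$, and so
$$\tfrac s2\|\varphi\|\le\|\varphi-\Pi_{p'}\Pi_p\varphi\|\le\|\varphi-\Pi_{p'}\varphi\|+\|\varphi-\Pi_p\varphi\|.\qquad\square$$

**Lemma 2.** *If $F$ and $F'$ represent any two problems $(M,T)$ and $(M',T')$, then*
$$\langle F,F'\rangle^2\le\operatorname{stab}_{M,T}(R_{M,M'}).$$

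*Proof.* Fix $\omega$, and let $A$ be the set of variables exposed in both models. For $i\in A$, let $\Pi_i$ and $\Pi_i'$ act on $K_i$ as $\Pi_{p_i(\omega)}$ and $\Pi_{p_i'(\omega)}$. Put $s_i=c_k|p_i(\omega)-p_i'(\omega)|^2$.

By (5), $\Pi_iF=F$ and $\Pi'_iF'=F'$. Since $\|F'\|_\omega=1$, Cauchy–Schwarz gives
$$\langle F,F'\rangle_\omega^2\le\Big\|\prod_{i\in A}\Pi'_iF\Big\|_\omega^2=\Big\langle F,\prod_{i\in A}(\Pi_i\Pi_i'\Pi_i)F\Big\rangle_\omega .$$
The factors act on independent coordinates. Tensor products preserve inequalities between positive semidefinite operators, so by (6) the right side is at most
$$\Big\langle F,\prod_{i\in A}\big((1-s_i)I+s_iE_i\big)F\Big\rangle_\omega=\mathbb E_R\|E_RF\|_\omega^2,$$
where $R=R_{M,M'}$. Average over $\omega$, and apply Jensen's inequality and (3). $\square$

*Proof of Theorem 1.* Consider the problems in $\mathcal C$ on which $\pi$ has advantage at least $\varepsilon$. Say that $M'$ *covers* $(M,T)$ if $\operatorname{stab}_{M,T}(R_{M,M'})\ge\varepsilon^4/4$. Start with an empty list. While some such problem is uncovered, select one and add its CBN to the list.

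Suppose problems represented by $F_1,\dots,F_L$ have been selected. Each was uncovered by the earlier entries, so Lemma 2 gives $\langle F_j,F_l\rangle<\varepsilon^2/2$ for $j\ne l$. Hence
$$L^2\varepsilon^2\le\Big\langle f,\sum_jF_j\Big\rangle^2\le\Big\|\sum_jF_j\Big\|^2\le L+\frac{L(L-1)\varepsilon^2}2 .$$
This gives $L<2/\varepsilon^2$. The procedure therefore stops, with every problem covered.

Now let $\varepsilon>1/2$, and select any one problem $(M',T')$ on which $\pi$ has advantage at least $\varepsilon$. On each such problem, $\pi$ errs with probability at most $(1-\varepsilon)(1-1/m)$. So the correct decisions of two such problems differ with probability at most twice this amount. Equivalently, $\langle F,F'\rangle\ge2\varepsilon-1$. Lemma 2 completes the proof. $\square$

## D Proof of Theorem 2

**Lemma 3.** *If $(M,T)\in\mathcal C(d,\tau,\zeta)$ and $M'$ has degree at most $d$, then*
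$$\operatorname{stab}_{M,T}(R_{M,M'})\le\exp\big(-\tau\operatorname{err}(M,M')/C\big)+\zeta .$$

*Proof.* For each $i$, choose a state attaining $e_i=e_i(M,M')$. Form the probe $(i,S_i,z_i)$, where $S_i=\mathrm{Pa}_i\cup\mathrm{Pa}'_i$ and $z_i$ is the restriction of that state to $S_i$.

Each support has at most $2d+1$ elements, and each variable lies in at most $2d+1$ supports. Greedy colouring therefore splits the probes into at most $(2d+1)^2$ disjoint families. Identifying each probe with its variable, one family $J$ satisfies
$$\sum_{i\in J}e_i^2\ge\frac{\operatorname{err}(M,M')}{(2d+1)^2}.$$

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and independent of $\sigma$. Generate $R_{M,M'}$ by including a variable exposed in both models when $\xi_i\le c_k|p_i(\omega)-p'_i(\omega)|^2$. Put $J'=\{i\in J:\xi_i\le c_ke_i^2\}$.

When probe $i$ is active, $X_i$ is exposed in both models and the selected rows are at distance $e_i$. Hence $R_{J'}\subseteq R_{M,M'}$. Since $J'$ is independent of $\sigma$, monotonicity and sensitivity give
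$$\operatorname{stab}(R_{M,M'})\le\mathbb E\,e^{-\tau|J'|}+\zeta=\prod_{i\in J}\big(1-c_ke_i^2(1-e^{-\tau})\big)+\zeta .$$
The claim follows from $1-e^{-\tau}\ge\tau/2$. $\square$

Apply Theorem 1 to $\mathcal C(d,\tau,\zeta)$. The listed CBNs come from this class, so they have degree at most $d$. Combining the two lower bounds of Theorem 1 with Lemma 3 gives (1) and (2). $\square$

## E Proof of Theorem 3

Put $t=r/n$, and define
$$\langle P,Q\rangle_t=\sum_{x,y}P(x)Q(y)(1-t)^{\#\{i:\,x_i\ne y_i\}} .$$
Let $c(\sigma,\sigma')\in[0,1]$ be the cosine between $P_\sigma$ and $P_{\sigma'}$ in this inner product. The vectors
$$G_\sigma=\big(\mathbb E_{P_\sigma}[U(a,X)]/\|P_\sigma\|_t\big)_a$$
are standard Gaussian, with cross-covariances $c(\sigma,\sigma')I$. We have $F(\sigma)=\Phi(G_\sigma)$, where $\Phi$ is the centred and normalised indicator of the largest coordinate. It has mean zero and $|\Phi|=1$.

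**Lemma 4.** *There are $\kappa_0,\kappa_1\in(0,1]$, depending only on $k,d,\rho$, with the following properties.*

*(i) If $J$ is disjoint and $\sigma'$ is obtained by redrawing the matrices on $R_J$, then $\mathbb E\,c(\sigma,\sigma')\le e^{-2\kappa_0t|J|}$.*

*(ii) If $\sigma$ and $\sigma'$ are independent, then $\mathbb E\,c(\sigma,\sigma')\le e^{-\kappa_1tn}$.*

*Proof.* The inner product is the tensor product of the one-variable inner products $1-t+t\,q\cdot q'$. For two distributions $q,q'$, the Gram determinant is
$$t(1-t)|q-q'|^2+t^2\big(|q|^2|q'|^2-(q\cdot q')^2\big)\ge t|q-q'|^2/k .$$
The inequality holds because the line through $q$ and $q'$ is at distance at least $1/\sqrt k$ from the origin. Both norms are at most 1, so the cosine is at most $1-t|q-q'|^2/(2k)$.

Let $v_k>0$ be the total variance of a uniform point of the simplex. The rows of a uniform stochastic matrix are independent. So for independent $K,K'$ and any $p,p'$,
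$$\mathbb E|pK-p'K'|^2=(|p|^2+|p'|^2)v_k\ge2v_k/k .$$
The expected cosine between $pK$ and $p'K'$ is thus at most $1-\lambda t$, where $\lambda=v_k/k^2$.

Call a variable *isolated* if it is noisy and all its parents and children are clamped. Under $P_\sigma$ it is independent of all other variables and has law $p_i(\omega)K_i$. Consequently $c(\sigma,\sigma')$ is at most the product of the one-variable cosines over any set of variables isolated in both domains.

For (i), enlarge the support of each probe $(i,S,z)$ by the neighbours of $i$. Each enlarged support has at most $4d+1$ elements, and each variable lies in at most $2d+1$ of them. We can therefore select at least $|J|/(4d+1)^2$ probes with disjoint enlarged supports. Independently, each is active with an isolated variable with probability at least $\alpha=\rho(\rho/k)^{4d}$. Hence
$$\mathbb E\,c(\sigma,\sigma')\le(1-\alpha\lambda t)^{|J|/(4d+1)^2}.$$

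For (ii), select at least $n/(2d+1)^2$ variables with disjoint closed neighbourhoods. Independently, each is isolated in both domains with probability at least $\rho^{4d+2}$. The same calculation applies. $\square$

By Mehler's formula and Lemma 4(i),
$$\mathbb E_U\|B_JF\|^2\le e^{-2\kappa_0t|J|}. \tag{8}$$
It remains to control all families $J$ at once.

**Part (a).** Here $t=1$. Fix $J$. Let $(\sigma_1,\sigma_2)$ and $(\sigma_3,\sigma_4)$ be independent copies of the pair defining $\operatorname{stab}(R_J)$. Let $A_{12}$ and $A_{34}$ be the indicators that the correct decisions agree within each pair. Then
$$\operatorname{Var}_U\operatorname{stab}(R_J)=(1-1/m)^{-2}\,\mathbb E\operatorname{Cov}_U(A_{12},A_{34}).$$

Fix the four domains. Let $\Sigma$ be their matrix of cosines, and let $\eta$ be its largest entry between the two pairs. Obtain $\Sigma_0$ by setting the entries between the pairs to zero. Both matrices are positive semidefinite, so in operator norm
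$$\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\le\|\Sigma-\Sigma_0\|^{1/2}\le\sqrt{2\eta}.$$

For each decision, apply both square roots to the same standard Gaussian vector, independently across decisions. Corresponding rows of the two roots are unit vectors at an angle $O(\sqrt\eta)$. Each comparison between two decisions therefore has different outcomes in the two constructions with probability $O(\sqrt\eta)$.

Under $\Sigma_0$ the indicators are independent and have the same marginals as under $\Sigma$. So their covariance under $\Sigma$ is $O(m^2\sqrt\eta)$. Lemma 4(ii) gives $\mathbb E\eta\le4e^{-\kappa_1n}$, and thus
$$\operatorname{Var}_U\operatorname{stab}(R_J)=O(e^{-\kappa_1n/2}).$$

There are $e^{O(\sqrt n\log n)}$ families with $|J|\le\lceil\sqrt n\rceil$. By (8), Chebyshev's inequality and a union bound, with probability $1-e^{-\Omega(n)}$ all of them satisfy
$$\operatorname{stab}(R_J)\le e^{-2\kappa_0|J|}+e^{-\kappa_1n/8}.$$
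By monotonicity, every larger family has stability at most $e^{-2\kappa_0\sqrt n}+e^{-\kappa_1n/8}$. For large $n$, this proves (a) with $\tau=\kappa_0$.

**Part (b).** Choose $\ell=\ell(m,\zeta)$ so that the Hermite truncation $\Phi_\ell$ of degree $\ell$ satisfies $\mathbb E|\Phi-\Phi_\ell|^2\le\zeta^2/8$. Put $\tilde F(\sigma)=\Phi_\ell(G_\sigma)$. Mehler's formula gives (8) for $\tilde F$ as well.

For each index $u=(\omega,A)$ from Appendix A.1, let $\nu_u=\|Q_u\tilde F\|^2$ and $\bar\nu_u=\mathbb E_U\nu_u$. Discard the indices with $\bar\nu_u=0$. Every coordinate of $Q_u\tilde F(\sigma)$ is a polynomial of degree at most $\ell$ in $U$. Hypercontractivity and Minkowski's inequality give $\mathbb E_U\nu_u^2\le9^\ell\bar\nu_u^2$. Since $\sum_u\bar\nu_u\le1$, the variable
$$\Lambda=\sum_u\nu_u^2/\bar\nu_u$$
has expectation at most $9^\ell$.

Each $B_J$ is a sum of projections $Q_u$. By Cauchy–Schwarz, simultaneously for all $J$,
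$$\|B_J\tilde F\|^2\le\big(\Lambda\,\mathbb E_U\|B_J\tilde F\|^2\big)^{1/2}\le\sqrt\Lambda\,e^{-\kappa_0t|J|}.$$
By Markov's inequality, with probability at least $1-\zeta$ we have both $\Lambda\le2\cdot9^\ell/\zeta$ and $\|F-\tilde F\|^2\le\zeta/4$. On this event, writing $y=\kappa_0t|J|$,
$$\operatorname{stab}(R_J)\le C_0e^{-y}+\zeta/2,\qquad C_0=2\sqrt{2\cdot9^\ell/\zeta}.$$

Put $y_0=\log(2C_0/\zeta)>1$. If $y\ge y_0$, the stability is at most $\zeta$. If $y<y_0$, it is at most $1\le e^{-\zeta y/y_0}+\zeta$. This proves (b) with $\kappa=\zeta\kappa_0/y_0$. $\square$

## F Proof of Theorem 4

Set
$$b=\left\lceil\frac1\tau\log\frac{32}{\varepsilon^2}\right\rceil,\qquad\theta=\frac{\varepsilon^2}{16b},\qquad\gamma_0=\frac{\gamma}{4d+2},\qquad\eta=\frac{\theta c_k^2\gamma_0^4}{32}.$$
Let $\Gamma$ be a finite $\nu$-net of the simplex, where the constant $\nu\le\gamma_0$ is chosen below.

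A *candidate* $c=(i,S,q)$ consists of a variable $i$, a set $S$ of at most $d$ other variables, and a table $q:[k]^S\to\Gamma$. There are $O(n^{d+1})$ candidates. Let $\Pi_c$ act on $K_i$ as $\Pi_{q(z)}$ when $X_i$ is noisy and $S$ is clamped to $z$, and as the identity on other patterns. These operators are orthogonal projections, and those for different variables commute.

Let $\hat c_i=(i,\mathrm{Pa}_i,\hat p_i)$ be the true mechanism with its rows rounded to $\Gamma$.

**Lemma 5.** *For every utility, $\|F-\Pi_{\hat c_i}F\|^2=O_{k,m}(\nu)$.*

*Proof.* Fix a pattern in which $X_i$ is exposed, and fix all matrices except $K_i$. Let $p$ and $\hat p$ be the selected row and its rounding. The expected utility of decision $a$ has the form $w_a\cdot(pK_i)$. Define $\hat F$ by maximising $w_a\cdot(\hat pK_i)$ instead, and set $\hat F=F$ on other patterns. Then $\Pi_{\hat c_i}\hat F=\hat F$, so it suffices to bound $\Pr[F\ne\hat F]$.

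Take two decisions $a,a'$, and let $w=w_a-w_{a'}$. If $w$ is a constant vector, their comparison is unchanged. Otherwise rescale $w$ so that its zero-sum part has norm 1. Then $|w\cdot((p-\hat p)K_i)|\le\sqrt k\,\nu$.

Some entry of $p$ is at least $1/k$, and the rows of $K_i$ are independent and uniform. So $w\cdot(pK_i)$ has density $O_k(1)$, and its sign changes with probability $O_k(\nu)$. Sum over pairs of decisions. $\square$

Choose $\nu$ so that $\|F-\Pi_{\hat c_i}F\|\le\varepsilon\eta/4$ for every CBN and utility.

**Algorithm 1.** Enumerate all triples $(\mathcal I,H,Z)$ of the following form. The set $\mathcal I$ contains at most $1/\eta$ candidates, for distinct variables. The sets $H\subseteq Z\subseteq[n]$ satisfy $|H|\le(2d+1)b$ and $|Z|\le(d+1)(2d+1)b$. For each triple:

1. Put $\Pi_{\mathcal I}=\prod_{c\in\mathcal I}\Pi_c$ and $g=\Pi_{\mathcal I}f$. For every candidate $c$, estimate $\operatorname{res}(c)=\|g-\Pi_cg\|^2$ to within $\eta$.
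2. For each $i\notin Z$, choose any candidate $(i,S,q)$ with $S\cap H=\emptyset$ and estimated residual at most $2\eta$. Abandon the triple if there is none.
3. Delete each member of $S$ whose value alone never changes $q$ by more than $4\gamma_0$. Fix the deleted arguments of $q$ at the value 1.
4. Give the variables in $Z$ no parents and uniform distributions. Output the resulting model if it is acyclic.

**Running time.** We have
$$\operatorname{res}(c)=\langle f,\Pi_{\mathcal I}f\rangle-\langle f,\Pi_{\mathcal I}\Pi_c\Pi_{\mathcal I}f\rangle .$$
Each projection is a Markov operator. Where it acts, it resamples $K_i$ uniformly subject to a fixed value of $q(z)K_i$. So each inner product is an affine function of the probability that the agent's decisions agree in two domains that we can sample together.

Polynomially many estimates are needed. By Hoeffding's inequality, $O(\log n)$ queries for each make all of them accurate with probability at least $1-1/n$. This event does not depend on $(M,U)$, and we assume it below. We now exhibit a triple that succeeds.

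**Choice of $\mathcal I$.** Start with $\mathcal I=\emptyset$. While some $\hat c_i$ has residual greater than $\eta$, add it to $\mathcal I$. Candidates already added have residual zero, and each addition reduces $\|g\|^2$ by more than $\eta$. The process therefore ends with $|\mathcal I|\le1/\eta$ and $\operatorname{res}(\hat c_i)\le\eta$ for all $i$.

Telescoping gives $\|F-\Pi_{\mathcal I}F\|\le\varepsilon/4$, so
$$\langle g,F\rangle=\langle f,\Pi_{\mathcal I}F\rangle\ge3\varepsilon/4 .$$

**Choice of $H$ and $Z$.** Call a probe $j$ *weak* if $\|g-B_jg\|^2\le\theta$. Suppose $J$ were a disjoint family of $b$ weak probes. Sensitivity would give $\|B_JF\|\le\varepsilon/4$, and (4) would give $\|g-B_Jg\|\le\varepsilon/4$. Then
$$\langle g,F\rangle=\langle g,B_JF\rangle+\langle g-B_Jg,F\rangle\le\varepsilon/2,$$
a contradiction.

So a maximal disjoint family of weak probes has fewer than $b$ members. Let $H$ be the union of their supports. By maximality, no probe whose support avoids $H$ is weak. Let $Z$ consist of $H$ and its children in $M$. Both sets obey the size bounds.

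**Accuracy.** Let $i\notin Z$. Then $\mathrm{Pa}_i\cap H=\emptyset$, so $\hat c_i$ is eligible in step 2. Let $c=(i,S,q)$ be the candidate actually chosen. It has $\operatorname{res}(c)\le3\eta$.

Fix any state $x$, and let $j$ be the probe for $i$ that clamps $S\cup\mathrm{Pa}_i$ to its values in $x$. Its support avoids $H$, so it is not weak. Put $s=c_k|q(x_S)-\hat p_i(x)|^2$. Square (7), and integrate over the other matrices and over the patterns in which $j$ is active. This gives
$$\frac{s^2\theta}4\le\frac{s^2}4\|g-B_jg\|^2\le2\operatorname{res}(c)+2\operatorname{res}(\hat c_i)\le8\eta .$$
Hence $|q(x_S)-\hat p_i(x)|\le\gamma_0$, and so $|q(x_S)-p_i(x)|\le2\gamma_0$ for every $x$.

A variable outside $\mathrm{Pa}_i$ can therefore change $q$ by at most $4\gamma_0$, and step 3 deletes it. The resulting graph is a subgraph of the true graph, so it is acyclic and the model is output. At most $d$ arguments are deleted, so the final error is at most $2\gamma_0+4d\gamma_0=\gamma$. $\square$

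## G Proof of Theorem 5

Let the variables and the decision take values $\pm1$, and let $U(a,x)=a\prod_ix_i$. Use graphs without edges, with $u_i=\Pr[X_i=1]\ne1/2$. Almost surely, the correct decision is
$$\prod_i\operatorname{sign}\mathbb E_{P_\sigma}[X_i].$$
For a noisy variable, $\mathbb E_{P_\sigma}[X_i]=(1-u_i)\alpha+u_i\beta$, with $(\alpha,\beta)$ uniform on $[-1,1]^2$. Redrawing any matrix thus makes the correct decision a fair coin. Hence
$$\operatorname{stab}(R_J)=\Pr[R_J=\emptyset]\le e^{-\tau|J|},$$
and all these problems belong to $\mathcal C(d,\tau,0)$.

**Part (a).** Let $L=\lfloor1/(4\varepsilon^2)\rfloor$, which we may assume is positive. Fix $L$ distinct numbers in $(1/2,1)$. In model $M_l$, set every $u_i$ to the $l$-th number. These models have pairwise error $\Omega(n)$.

Let $Y_l$ be the correct decision in $M_l$. For nonempty $A\subseteq[L]$, independence across variables gives $\mathbb E\prod_{l\in A}Y_l=\mu_A^n$, where $\mu_A$ is the corresponding expectation for one variable. For a noisy variable, the product of signs changes across each of $|A|$ distinct lines in the square. So $|\mu_A|<1$, and $(Y_1,\dots,Y_L)$ converges in law to independent fair signs $(\xi_1,\dots,\xi_L)$.

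Let the policy take the majority of the $Y_l$, breaking ties at random. By Hölder's inequality and the fourth moment bound $3L^2$, its advantage on each model converges to
$$\frac{\mathbb E|\xi_1+\dots+\xi_L|}L\ge\frac1{\sqrt{3L}}>\varepsilon .$$
No CBN has error $o(n)$ to two of these models, so the list needs $L$ entries.

**Part (b).** Take two models of the same form, with $n$ even. The policy that follows each with probability $1/2$ has advantage $(1+\mu_{\{1,2\}}^n)/2\ge1/2$ on both.

**Part (c).** Let $b=\lfloor\log(1/\varepsilon)/\log(1/\rho)\rfloor\ge1$, and fix $u_{b+1},\dots,u_n$. Let the policy act optimally when $X_1,\dots,X_b$ are all clamped, and guess otherwise. It does not depend on $u_1,\dots,u_b$, and it has advantage $\rho^b\ge\varepsilon$ for all their values.

Suppose a list guarantees error $D$. The parameters $(u_1,\dots,u_b)$ served by one entry lie in a ball of radius $\sqrt{D/2}$, whose volume is at most $(\pi eD/b)^{b/2}$. At most $2/\varepsilon^2\le2\rho^{-2(b+1)}$ such balls cover almost all of $[0,1]^b$. Comparing volumes gives
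$$D\ge\frac{\rho^8}{4\pi e}\,b=\Omega_\rho(\log(1/\varepsilon)).\qquad\square$$
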